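# Same-Batch Empirical Variance Minimization Can Trap Policy Gradient: A Sharp Batch-Size Threshold for Softmax Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaledin, Golubev and Belomestny train policy-gradient baselines by minimizing the Empirical Variance (EV) of the gradient estimate. They bound the excess variance of the exact minimizer on $K$ trajectories by $O(\log K/K)$. We show that this guarantee does not extend to training when the minimizer is applied to the batch on which it was fitted. Our setting is a softmax bandit with distinct deterministic rewards in $[0,1]$.

Under Robbins–Monro-type conditions on the steps $\alpha_n$ and regularly growing batches $K_n\to\infty$, same-batch EV finds the optimum of every such bandit if and only if $K_n/\sum_{j<n}\alpha_j\to\infty$. For subcritical batch growth, an explicit index decides which actions can be limits, apart from a boundary case. With $M\ge4$ actions, the supremum of the resulting loss is exactly $\frac12-\frac{\sqrt{M-2}}{M-1}$. With a constant step $\alpha\le1$ and a large constant batch $K$, leaving a suboptimal action can take $\exp(\exp(cK/\alpha))$ iterations, while the least-squares (A2C) criterion needs $O(K/\alpha)$. These failures do not affect the two-timescale EV scheme, whose baseline lags by one batch.

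## 1 Introduction

Policy-gradient methods subtract a baseline from the return to make the gradient estimate less noisy. In advantage actor-critic (A2C) the baseline is fitted by least squares. The baseline of least variance is a different one [3, 4], and it can be arbitrarily better [5]. Building on [2], Kaledin, Golubev and Belomestny [1] proposed two criteria, EVv and EVm, that target the variance directly.

Their algorithm makes one gradient step on the criterion per batch and uses the new baseline on the next batch. Their main theorem concerns the exact minimizer on a single batch. This suggests an improvement: minimize the criterion exactly and use the result at once. Estimators of this kind are in use. For one-token responses, the Optimal Token Baseline estimator of Li et al. [6] is exactly same-batch EVm in logit coordinates.

Reusing the batch is known to introduce bias [7]. For the batch mean, the bias only multiplies the gradient by $1-1/K$ (see, e.g., [8]), and in [6] the bias of the weighted version is also regarded as negligible. On the optimization side, Chung et al. [9] showed that the minimum-variance baseline can lead *natural* policy gradient to a suboptimal action. The ordinary gradient with an unbiased estimate does converge to the optimum in bandits, as proved by Mei et al. [10].

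We show that same-batch EV makes the ordinary gradient fail, even when the batch size tends to infinity and the bias tends to zero.

### 1.1 Main Contributions

All results concern softmax bandits with distinct deterministic rewards. The first two use the schedule conditions of Assumption 1.

- For subcritical batch growth, we determine which actions same-batch EV can converge to, up to a boundary case, and compute the worst-case loss. For EVm this includes every fixed $K\ge2$ (Theorem 2).
- We find the batch growth that is necessary and sufficient for convergence to the optimum on all instances (Theorem 3).
- For a constant step and a large constant batch, we prove a doubly exponential separation from A2C (Theorem 4).
- We bound the speed of same-batch EV for any schedule with steps at most one. We also show that, for subcritical schedules, fitting on a separate batch gives no asymptotic variance gain over the value function (Proposition 5).

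## 2 EV-Algorithms with Exact Minimization

### 2.1 Preliminaries

Consider a decision problem with one state, horizon one and $M\ge2$ actions. The rewards $r_a\in[0,1]$ are deterministic and pairwise distinct, and $*$ denotes the best action. The policy and the objective are
$$
\pi_a=\frac{e^{\theta_a}}{Z},\qquad Z=\sum_ae^{\theta_a},\qquad J(\theta)=\sum_a\pi_ar_a .
$$
Let $e_a$ be the coordinate vectors. The score of action $a$ is $\psi_a=e_a-\pi$, and $\partial_aJ=\pi_a(r_a-J)$.

A baseline is a number $b$. It gives the estimator $h_b(a)=(r_a-b)\psi_a$, with variance
$$
V_\theta(b)=\sum_a\pi_a\|h_b(a)\|^2-\|\nabla J\|^2 .
$$
The class $\{h_b:b\in[0,1]\}$ is a bounded segment, and $V_\theta$ is strictly convex. Hence all three assumptions of [1, Theorem 2] hold.

### 2.2 The Three Criteria

Let $A_1,\dots,A_K$, $K\ge2$, be independent samples from $\pi$, with empirical distribution $\hat\pi$. The criteria of [1] are
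$$
V^{A2C}=\sum_a\hat\pi_a(r_a-b)^2,\qquad V^{EVm}=\sum_a\hat\pi_a\|h_b(a)\|^2,\qquad V^{EVv}=V^{EVm}-\Big\|\sum_a\hat\pi_ah_b(a)\Big\|^2 .
$$
Differentiating in $b$ shows that each is minimized by
$$
\hat b=\frac{\sum_a\hat\pi_aw_ar_a}{\sum_a\hat\pi_aw_a}\in[0,1].
$$
For A2C the weights are $w_a=1$. For the EV criteria they are
$$
w_a=\langle e_a-\pi,\,e_a-\pi'\rangle=(1-\pi_a)(1-\pi'_a)+\sum_{a'\ne a}\pi_{a'}\pi'_{a'}\in[0,2],\tag{1}
$$
where $\pi'=\pi$ for EVm and $\pi'=\hat\pi$ for EVv.

If the batch contains only one action, $V^{EVv}$ vanishes identically. We then take $\hat b$ to be the reward of that action, as the other two criteria do.

### 2.3 Same-Batch and Lagged Schemes

At iteration $n$ we draw $K_n$ samples from the current policy $\pi_n$ and set
$$
\theta_{n+1}=\theta_n+\alpha_ng_n,\qquad g_n=\sum_a\hat\pi_ah_{b_n}(a).
$$
The scheme is *same-batch* if $b_n=\hat b$ is fitted on these samples. A batch with only one action then gives $g_n=0$. By *same-batch EV* we mean either EVm or EVv.

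The scheme is *lagged* if $b_n\in[0,1]$ is determined before the batch is drawn. The two-timescale algorithm of [1] is lagged if its baseline starts in $[0,1]$ and has steps at most $1/4$. Indeed, each new baseline is then a convex combination of the old one and the rewards.

Write $\mu$ for the conditional mean of $g$ given the past. For lagged schemes $\mu=\nabla J$. For same-batch schemes, exchangeability gives
$$
\mu_a=\partial_aJ-\mathbb E[(\hat\pi_a-\pi_a)\hat b]=\pi_a\big(r_a-J-\mathbb E[\hat b\mid A_1=a]+\mathbb E\hat b\big).\tag{2}
$$
In particular, $\mu=(1-1/K)\nabla J$ for A2C.

## 3 Theoretical Results

All proofs are in the Supplementary Materials.

### 3.1 The Mean Update near a Deterministic Policy

Fix an action $i$ and call the others *rare*. Put
$$
\varepsilon=1-\pi_i,\qquad \Delta_a=r_a-r_i,\qquad q_a=\frac{\pi_a}{\varepsilon}\ \ (a\ne i),\qquad x(q)=-\sum_{a\ne i}q_a\Delta_a .
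$$
Thus $x(q)$ is the average deficit of the rare actions. For $N'\sim\mathrm{Bin}(K-1,\varepsilon)$, let
$$
\sigma=\mathbb P(N'\ge1),\qquad \chi=\mathbb E\big[(1+N')^{-1}\mid N'\ge1\big].
$$
Set $\delta=\varepsilon$ for EVm and $\delta=\varepsilon+1/K$ for EVv.

**Proposition 1.** *For same-batch EV, uniformly in $K\ge2$ and $\varepsilon\le1/2$,*
$$
\mu_a=\sigma\pi_a\big[(1-\chi)\Delta_a-\chi\,x(q)+O(\delta)\big],\qquad a\ne i.\tag{3}
$$
*Moreover,*
$$
\frac{K\varepsilon}{2+K\varepsilon}\le\sigma\le K\varepsilon,\qquad \frac1{2+K\varepsilon}\le\chi\le\min\Big\{\frac12,\frac1{K\varepsilon}\Big\}.\tag{4}
$$

When $K\varepsilon$ is small, $\chi$ is close to $1/2$. The logit of an action better than $i$ then falls whenever its advantage is smaller than the average deficit. Each rare logit moves at a speed proportional to its own probability, so the rare actions can vanish together in fixed proportions.

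### 3.2 Limits of Training

Define
$$
t_n=\sum_{j<n}\alpha_j,\qquad S_n=\sum_{j<n}\alpha_jK_j .
$$

**Assumption 1.** *The schedules are deterministic, $0<\alpha_n\le1$, and $K_n\ge2$ is non-decreasing. Further,*
$$
\sum_n\alpha_n=\infty,\qquad \sum_n\frac{\alpha_n^2}{K_n}<\infty,
$$
*and $\kappa=\lim_nK_n^2/S_n$ exists in $[0,\infty]$. For same-batch EVv we also require $K_n\to\infty$.*

We call the schedule *subcritical* if $\kappa=0$. This includes bounded batch sizes. The *index* of action $i$ is
$$
\tau_i=\inf_{y>r_*-r_i}\Psi_i(y),\qquad \Psi_i(y)=\frac1{M-1}\sum_{a\ne i}\frac{y}{y-\Delta_a}.
$$
Note that $\tau_*=0$, and $1/(M-1)\le\tau_i\le1$ for $i\ne*$.

**Theorem 2.** *Let Assumption 1 hold with $\kappa=0$, and run same-batch EV from any $\theta_1$.*

*(a) If $\tau_i<1/2$, then $\mathbb P(\pi_n\to e_i)>0$. For $\theta_1=Le_i$, this probability tends to one as $L\to\infty$.*

*(b) If $\tau_i>1/2$, then $\mathbb P(\pi_n\to e_i)=0$.*

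*(c) If $K_n\to\infty$, then $\pi_n$ converges almost surely to a deterministic policy.*

*(d) For $M\le3$, no suboptimal action is a limit with positive probability. For $M\ge4$, the supremum of $r_*-r_i$, over all reward vectors and all $i$ with $\mathbb P(\pi_n\to e_i)>0$, equals*
$$
\frac12-\frac{\sqrt{M-2}}{M-1}.
$$

The index does not depend on the schedule. Within the subcritical regime, larger batches therefore leave the worst-case loss unchanged.

### 3.3 The Batch-Size Threshold

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For same-batch A2C and every lagged scheme, almost surely $\pi_n\to e_*$ and $r_*-J(\theta_n)=O(1/t_n)$.*

*(b) Same-batch EV satisfies $\pi_n\to e_*$ almost surely for all $M$, all rewards and all $\theta_1$ if and only if $\kappa=\infty$. This condition is equivalent to $K_n/t_n\to\infty$.*

Part (a) is a variant of known results such as [10] and is included for comparison.

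### 3.4 Relation to A2C

The next result covers constant steps, which Assumption 1 excludes when $K$ is fixed.

**Theorem 4.** *Let $i\ne*$ and $\tau_i<1/2$. There are $B,c,C,K_0>0$, depending only on the rewards, such that the following holds for constant $\alpha\in(0,1]$, constant $K\ge K_0$ and $\theta_1=\log(BK)\,e_i$.*

*(a) For same-batch EV and all $n\ge3$,*
$$
\mathbb P\big(\pi_{j,i}<1-1/K\text{ for some }j\le n\big)\le Ce^{-cK/\alpha}\log n .
$$

*(b) For each $p<1$, same-batch A2C and every lagged scheme reach $\pi_*\ge1/2$ within $C_pK/\alpha$ iterations with probability at least $p$. The constant $C_p$ depends only on $p$ and the rewards.*

Thus, with probability at least $1-Ce^{-cK/(2\alpha)}$, same-batch EV stays near the wrong action for $\exp(\exp(cK/(2\alpha)))$ iterations.

The final result limits exact minimization even on instances without such an action, and even with sample splitting.

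**Proposition 5.** *(a) For same-batch EV and any deterministic $\alpha_n\in(0,1]$, $K_n\ge2$,*
$$
\mathbb E\big[(r_*-J(\theta_n))^{-2}\big]\le C(1+S_n),
$$
*where $C$ depends only on the rewards and $\theta_1$.*

*(b) Let Assumption 1 hold with $\kappa=0$. Let $b_n$ minimize an EV criterion on a separate batch of $K_n$ samples from $\pi_n$. Then almost surely*
$$
\frac{\mathbb E[V_{\theta_n}(b_n)\mid\theta_n]}{V_{\theta_n}(J(\theta_n))}\to1 .
$$
*This holds even for $M=2$, where $\min_bV_\theta(b)=0$ for every $\theta$.*

For bounded batches, part (a) says that the error of same-batch EV is at least of order $t_n^{-1/2}$ in probability. Under Assumption 1, A2C attains $t_n^{-1}$.

## 4 Examples

Take the rewards $(1,\ 0.98,\ 0.01,\ 0)$. Then
$$
\tau_2\le\Psi_2(0.13)=\frac13\Big(\frac{13}{11}+\frac{13}{110}+\frac{13}{111}\Big)<0.473,
$$
so Theorems 2(a) and 4 apply to the second action. The worst-case loss is about $0.029$ for $M=4$, exactly $1/5$ for $M=11$, and tends to $1/2$ as $M\to\infty$.

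The schedule $\alpha_n=n^{-1/2}$, $K_n=\lceil2n^k\rceil$ satisfies Assumption 1 for every $k>0$. With it, A2C solves every instance. Same-batch EV does so exactly when $k>1/2$.

## 5 Conclusion

A bound on the excess variance of the EV minimizer does not control training with it. In softmax bandits with subcritical schedules, the exact minimizer can select the wrong action when used on its own batch. Used on a fresh batch, it is asymptotically no better than the value function. The lag in the algorithm of [1] therefore cannot simply be removed.

We have not settled the case $\tau_i=1/2$. Our positive results, including the upper bound on the loss, are proved only for bandits.

# Supplementary Materials

## A Proofs

### A.1 Notation and Noise

Constants $c,C>0$ may change from line to line. They never depend on $n$, $K$ or $\alpha$ unless stated otherwise. We write $D=r_*-r_i$, and $\mathcal F_n$ for the information available before batch $n$.

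With $\hat J=\sum_a\hat\pi_ar_a$, the update is
$$
g_a=\hat\pi_a(r_a-b)-\pi_a(\hat J-b)=\partial_aJ+(\hat\pi_a-\pi_a)(r_a-b)-\pi_a(\hat J-J).\tag{5}
$$
We have $|g_a|\le1$ and $\sum_ag_a=0$, so the sum of the logits is constant. For every scheme, (5) gives
$$
\mathbb E(g_a-\mu_a)^2\le\mathbb E(g_a-\partial_aJ)^2\le3\pi_a/K.\tag{6}
$$
Under Assumption 1, the martingale $\xi_n=\sum_{j<n}\alpha_j(g_j-\mu_j)$ is therefore bounded in $L^2$. It converges almost surely to some $\xi_\infty$.

Let $\Omega(\theta)=\pi_i/\varepsilon=1/\sum_{a\ne i}e^{\theta_a-\theta_i}$ be the odds of action $i$. Then
$$
\Omega(\theta+v)\le\Omega(\theta)e^{2\|v\|_\infty},\qquad \Omega(\theta+v)\ge\Omega(\theta)e^{v_i}\ \text{ if }v_a\le0\text{ for all }a\ne i.\tag{7}
$$

### A.2 Proof of Proposition 1

$\triangleright$ By the union bound, $\sigma\le K\varepsilon$. By Cauchy–Schwarz,
$$
\sigma\ge\frac{(\mathbb EN')^2}{\mathbb EN'^2}\ge\frac{(K-1)\varepsilon}{1+(K-1)\varepsilon}\ge\frac{K\varepsilon}{2+K\varepsilon}.
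$$
The middle bound gives $\mathbb E[N'\mid N'\ge1]\le1+K\varepsilon$, so Jensen's inequality yields the lower bound on $\chi$. Clearly $\chi\le1/2$, and
$$
\chi\le\lambda:=\mathbb E\frac1{1+N'}=\frac{1-(1-\varepsilon)^K}{K\varepsilon}.
$$
This proves (4). It also shows that $K\varepsilon\lambda\le\varepsilon+\sigma\le2\sigma$.

A common shift of the rewards does not change $g$, so assume $r_a=\Delta_a$. Let $N$ be the number of rare samples and $b^\circ$ their average reward, with $b^\circ=0$ if $N=0$. The rare samples have law $q$. Writing $x=x(q)$, we get $J=-\varepsilon x$ and
$$
\mathbb E[b^\circ\mid A_1=a]=(1-\sigma)\Delta_a+\sigma\big[\chi\Delta_a-(1-\chi)x\big],\qquad \mathbb Eb^\circ=-\big[\varepsilon+(1-\varepsilon)\sigma\big]x .
$$
With $b^\circ$ in place of $\hat b$, the right side of (2) is thus $\sigma\pi_a[(1-\chi)\Delta_a-\chi x+\varepsilon x]$. It remains to show that $|\hat b-b^\circ|$ has mean $O(\sigma\delta)$, both unconditionally and given $A_1=a$.

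Put $\nu=1-\pi'_i$, which is $\varepsilon$ for EVm and $N/K$ for EVv. By (1),
$$
w_i\le2\varepsilon\nu,\qquad 2(1-\varepsilon)(1-\nu)\le w_a\le2\quad(a\ne i).\tag{8}
$$
If $N=0$, then $\hat b=b^\circ$. Suppose $N\ge1$ and $\nu\le1/2$. The samples of action $i$ carry a fraction at most $4K\varepsilon\nu/N$ of the total weight. The weighted mean of the rare rewards differs from $b^\circ$ by $O(\varepsilon+\nu)$, and equals it if $N=1$. Hence
$$
|\hat b-b^\circ|\le C\Big[\frac{K\varepsilon\nu}{N}+(\varepsilon+\nu)\mathbf 1_{N\ge2}\Big].\tag{9}
$$
If $\nu>1/2$, then $N\ge2$ and (9) is trivial.

Realize $N'$ as the number of rare samples among $A_2,\dots,A_K$, so that $N'\le N\le N'+1$. With or without conditioning on $A_1$,
$$
\mathbb E[\mathbf 1_{N\ge1}/N]\le2\lambda,\qquad \mathbb P(N\ge2)\le\sigma,\qquad \mathbb E[N\mathbf 1_{N\ge2}]\le2K\varepsilon .
$$
For EVm, the mean error is therefore $O(K\varepsilon^2\lambda+\varepsilon\sigma)=O(\sigma\varepsilon)$. For EVv it is $O(\varepsilon)$, and $\varepsilon\le2\sigma\delta$ by (4). $\square$

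We record two consequences for $\varepsilon\le1/2$. With $N_a=K\hat\pi_a$, formulas (5) and (9) give
$$
|Kg_a|\le N_a(\mathbf 1_{N\ge2}+CK\varepsilon)+K\pi_a\mathbf 1_{N\ge1},\qquad a\ne i.
$$
Every symmetric function $f$ of the batch satisfies $\mathbb E[N_af]=K\pi_a\mathbb E[f\mid A_1=a]$. Since $g_i=-\sum_{a\ne i}g_a$, it follows that
$$
\mathbb E\|g\|_\infty\le CK\varepsilon^2.\tag{10}
$$

Now let $K\varepsilon\le1$. Both $\mathbb P(N=k)$ and $\mathbb P(N'=k)$ are at most $(K\varepsilon)^k/k!$. The same identity therefore gives
$$
\mathbb E\big[(Kg_a)^2e^{2N}\big]\le CK^2\varepsilon\pi_a\le CK\sigma\pi_a .
$$
Also $\sum_{a\ne i}|Kg_a|\le N+1$ by (5). Using $e^s\le1+s+s^2e^{|s|}$, we obtain, for $|v_a|\le2$,
$$
\mathbb E\exp\Big(K\sum_{a\ne i}v_ag_a\Big)\le1+K\sum_{a\ne i}v_a\mu_a+CK\sigma\sum_{a\ne i}\pi_av_a^2.\tag{11}
$$

### A.3 A Trapping Region

In this subsection the scheme is same-batch EV. For $y>D$, let $q^y$ be the distribution on rare actions with $q^y_a\propto1/(y-\Delta_a)$. Since $\sum_aq^y_a(y-\Delta_a)=y/\Psi_i(y)$,
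$$
x^y:=x(q^y)=y\big(1/\Psi_i(y)-1\big).\tag{12}
$$
Suppose that $y>D$ and $\Lambda>0$ satisfy
$$
\Psi_i(y)<\frac1{2+\Lambda},\qquad\text{that is,}\qquad y':=\frac{x^y}{1+\Lambda}>y.\tag{13}
$$
For each pair of rare actions with $r_a>r_{a'}$, put
$$
H_{aa'}(\theta)=\theta_a-\theta_{a'}-\log(q^y_a/q^y_{a'}).
$$

**Lemma 6.** *There are $\eta,c>0$ and $\delta_0\in(0,1/2]$ with the following properties. If $q$ is uniform, then all $H_{aa'}<-2\eta$. On the region*
$$
\mathcal C=\{\text{all }H_{aa'}\le0,\ \ K\varepsilon\le\Lambda,\ \ \delta\le\delta_0\}
$$
*we have $\mu_a\le0$ for $a\ne i$, $\mu_i\ge\sigma\varepsilon x^y/2$, and*
$$
\mu_a-\mu_{a'}\le-c\sigma(\pi_a+\pi_{a'})\quad\text{whenever }H_{aa'}\ge-2\eta .
$$

$\triangleright$ The first claim holds for small $\eta$, because $q^y_a>q^y_{a'}$.

On $\mathcal C$, the ratio $q_a/q^y_a$ is non-increasing in $r_a$. Its covariance with $\Delta_a$ under $q^y$ is therefore non-positive, which means $x(q)\ge x^y$. By (4), $Y:=\chi x(q)/(1-\chi)$ lies in $[y',1]$. Formula (3) gives
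$$
\mu_a=\sigma(1-\chi)\pi_a\big[\Delta_a-Y+O(\delta)\big],\qquad \mu_i=-\sum_{a\ne i}\mu_a=\sigma\varepsilon\big[x(q)+O(\delta)\big].
$$
Since $\Delta_a\le D<y'$, the bounds on $\mu_a$ and $\mu_i$ follow for small $\delta_0$. Next,
$$
\pi_a(\Delta_a-Y)-\pi_{a'}(\Delta_{a'}-Y)=\pi_{a'}(y-\Delta_{a'})\Big[\frac{Y-\Delta_{a'}}{y-\Delta_{a'}}-e^{H_{aa'}}\frac{Y-\Delta_a}{y-\Delta_a}\Big].
$$
At $H_{aa'}=0$ the bracket equals
$$
-(Y-y)\Big(\frac1{y-\Delta_a}-\frac1{y-\Delta_{a'}}\Big),
$$
which is negative uniformly in $Y\in[y',1]$. For small $\eta$ it remains uniformly negative when $H_{aa'}\in[-2\eta,0]$. In that range $\pi_a$ and $\pi_{a'}$ are comparable, so a small $\delta_0$ absorbs the error terms. $\square$

Let $E_n$ be the event that $\Omega(\theta_n)^2\ge S_n$ and all $H_{aa'}(\theta_n)\le-2\eta$.

**Lemma 7.** *Let Assumption 1 and (13) hold, with*
$$
\kappa<\frac{\Lambda^2x^y}{16(2+\Lambda)}.
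$$
*There are numbers $p_n\to1$, independent of $\theta_1$, such that $\mathbb P(\pi_j\to e_i\mid\mathcal F_n)\ge p_n$ on $E_n$. Consequently, for $\theta_1=Le_i$, we have $\mathbb P(\pi_j\to e_i)\to1$ as $L\to\infty$.*

$\triangleright$ Let $n_0$ be large and suppose $E_{n_0}$ holds. By (6) and Doob's inequality, the event
$$
\sup_{n\ge n_0}\|\xi_n-\xi_{n_0}\|\le\min\{\eta/8,\,1/10\}
$$
has conditional probability at least $1-C\sum_{n\ge n_0}\alpha_n^2/K_n$. Work on this event. Put $\bar\theta_n=\theta_n-(\xi_n-\xi_{n_0})$, so that $\bar\theta_{n+1}=\bar\theta_n+\alpha_n\mu_n$. With $\omega=x^y/(4(2+\Lambda))\le1$, we prove by induction that
$$
\Omega(\bar\theta_n)^2\ge\omega S_n,\qquad H_{aa'}(\bar\theta_n)\le-\eta\ \text{ for all pairs}.
$$

This holds at $n_0$. Assume it at $n$. As $n_0$ is large, (7) gives $\frac12\le\varepsilon_n\Omega(\bar\theta_n)\le2$. Hence $\delta_n\le\delta_0$, and
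$$
K_n^2\varepsilon_n^2\le\frac{4K_n^2}{\omega S_n}\le\Lambda^2
$$
by the condition on $\kappa$. Each $H_{aa'}$ differs by at most $\eta/4$ between $\theta_n$ and $\bar\theta_n$. Thus $\theta_n\in\mathcal C$.

If $H_{aa'}(\bar\theta_n)\ge-3\eta/2$, Lemma 6 shows that it does not increase. Otherwise it increases by at most $C\varepsilon_n\le\eta/2$. Finally, (7), Lemma 6 and (4) give
$$
\Omega(\bar\theta_{n+1})^2\ge\Omega(\bar\theta_n)^2\Big(1+\frac{\alpha_nK_n\varepsilon_n^2x^y}{2+\Lambda}\Big)\ge\Omega(\bar\theta_n)^2+\omega\alpha_nK_n .
$$
This closes the induction. Since $S_n\to\infty$, we get $\varepsilon_n\to0$.

For the last claim, fix $n_0$ and let $L\to\infty$. With probability tending to one, all batches before $n_0$ contain only action $i$. Then $\theta_{n_0}=Le_i$ and $E_{n_0}$ holds. Now let $n_0\to\infty$. $\square$

**Lemma 8.** *Let Assumption 1 and (13) hold, with $\kappa=0$. For every $\theta_1$, we have $\mathbb P(E_n)>0$ for infinitely many $n$.*

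$\triangleright$ Every finite sequence of batches has positive probability. It therefore suffices to find one infinite sequence along which $E_n$ holds infinitely often. In this proof, $c$ may depend on that sequence and on the schedule.

Let $o$ be the worst action. Since $\tau_o=1$, we have $o\ne i$. Fix $\nu_0\in(0,1/4]$. Let batch $n$ contain $\lceil\nu_0K_n\rceil$ copies of $o$ and otherwise only $i$, so that $\nu_0\le\hat\pi_o\le1/2$. Then
$$
g=z\psi_i-z'\psi_o,\qquad z=\hat\pi_i(r_i-\hat b),\quad z'=\hat\pi_o(\hat b-r_o).
$$
These coefficients are non-negative and satisfy $zw_i=z'w_o$ and $z+z'\ge\nu_0(r_i-r_o)$.

*The odds grow.* We have
$$
g_i-g_o=z(1-\pi_i+\pi_o)+z'(1+\pi_i-\pi_o)\ge0 .
$$
So $\pi_o$ stays away from one. By (1), $w_o$ stays away from zero, and hence $z\ge c$. While $\pi_i\le\pi_o$ we have $g_i-g_o\ge c$, so from some time on $\pi_i>\pi_o$.

From then on, $w_o-w_i=(\pi_i-\pi_o)+(\pi'_i-\pi'_o)\ge0$, so $z\ge z'$. Consequently $g_i\ge z\varepsilon$ and
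$$
g_a=-(z-z')\pi_a-z'\mathbf 1_{a=o}\le0\qquad(a\ne i).
$$
By (7), $\pi_i$ increases and $\Omega$ gains at least $c\alpha_n\pi_i$ per step. Thus $\Omega(\theta_n)\ge ct_n$ eventually. Since $S_n\le K_nt_n$ and $K_n^2=o(S_n)$, we have $S_n=o(t_n^2)$. Hence $\Omega(\theta_n)^2\ge S_n$ for all large $n$.

*The rare actions even out.* Eventually $\nu\le2\nu_0$ for both criteria. Then (8) gives $z'\le8\nu_0\varepsilon z$, so $g_a=-z\varepsilon(q_a+O(\nu_0))$ for $a\ne i$. The function
$$
F(\theta)=\log\sum_{a\ne i}e^{\theta_a}-\frac1{M-1}\sum_{a\ne i}\theta_a
$$
is non-negative and has bounded Hessian. Its gradient is $q-q^\infty$, where $q^\infty$ is uniform. Its increments are therefore
$$
-\alpha_nz_n\varepsilon_n\big[\|q_n-q^\infty\|^2+O(\nu_0)+o(1)\big],
$$
with an implied constant depending only on $M$. The sum $\sum_n\alpha_nz_n\varepsilon_n$ diverges, because $\theta_{n,i}\to\infty$ and $g_i=O(z\varepsilon)$. Hence $\liminf_n\|q_n-q^\infty\|^2=O(\nu_0)$. For small $\nu_0$, the first claim of Lemma 6 shows that, infinitely often, all $H_{aa'}\le-2\eta$. $\square$

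### A.4 Excluding Limits

Let Assumption 1 hold. From now on, put $\bar\theta_n=\theta_n-(\xi_n-\xi_\infty)$. Then $\bar\theta_{n+1}=\bar\theta_n+\alpha_n\mu_n$, and almost surely $\bar\theta_n-\theta_n\to0$.

**Lemma 9.** *Let $i\ne*$. Consider a path on which $\xi_n$ converges, $\pi_n\to e_i$, and*
$$
\mu_{n,a}=s_n\pi_{n,a}\big[\Delta_a-\rho_nx(q_n)+o(1)\big]\qquad(a\ne i),
$$
*with $s_n\in(0,1]$ and $\rho_n\in[0,1]$. Then $\bar\rho=\limsup_n\rho_n$ satisfies $\bar\rho\,(1/\tau_i-1)\ge1$.*

$\triangleright$ Put $u_{n,a}=e^{-\bar\theta_{n,a}}$, $Y_n=\rho_nx(q_n)$ and $v_n=\alpha_ns_n/Z_n$. Since $\mu_{n,a}\to0$ and $\pi_{n,a}u_{n,a}=(1+o(1))/Z_n$,
$$
u_{n+1,a}-u_{n,a}=v_n\big(Y_n-\Delta_a+o(1)\big),\qquad a\ne i.
$$
If $\sum_nv_n$ were finite, the rare logits would be bounded below. The logit of $i$ would then be bounded above, contradicting $\pi_n\to e_i$. So $\Sigma_n=\sum_{j<n}v_j\to\infty$, and
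$$
\frac{u_{n,a}}{\Sigma_n}=\bar Y_n-\Delta_a+o(1),\qquad \bar Y_n=\frac1{\Sigma_n}\sum_{j<n}v_jY_j .
$$
Taking $a=*$ gives $\liminf_n\bar Y_n\ge D>0$.

Consider a subsequence on which $\bar Y_n\to y$. Recall that $q_{n,a}$ is proportional to $(1+o(1))/u_{n,a}$. If $y>D$, then $q_n\to q^y$, and (12) gives $\lim x(q_n)\le y(1/\tau_i-1)$. If $y=D$, then $q_n$ concentrates on $*$, so $x(q_n)\to-D$ and the same bound holds.

With $\bar y=\limsup_n\bar Y_n\in[D,1]$, we conclude that
$$
\bar y\le\limsup_nY_n\le\bar\rho\,(1/\tau_i-1)\,\bar y .\qquad\square
$$

The next lemma is a standard stochastic-approximation argument in the spirit of [11].

**Lemma 10.** *For same-batch A2C, for lagged schemes, and for same-batch EV with $K_n\to\infty$, the policy converges almost surely to some $e_i$.*

$\triangleright$ In all these cases $\mu_n=c_n\nabla J(\theta_n)+o(1)$ with $c_n\in[1/2,1]$. For EV this follows from (6). Also
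$$
|v^\top\nabla^2J\,v|=\Big|\sum_a\pi_a(r_a-J)(v_a-\langle\pi,v\rangle)^2\Big|\le\|v\|^2/2 .
$$
Taylor's formula and $\|g\|^2\le2\|\mu\|^2+2\|g-\mu\|^2$ give
$$
J(\theta_{n+1})-J(\theta_n)\ge\alpha_n\big(\tfrac38\|\nabla J(\theta_n)\|^2-o(1)\big)+\zeta_n,\tag{14}
$$
where $\zeta_n=\alpha_n\langle\nabla J(\theta_n),g_n-\mu_n\rangle-\frac12\alpha_n^2\|g_n-\mu_n\|^2$. By (6), $\sum_n\zeta_n$ converges almost surely. In particular, the downward steps of $J$ tend to zero.

Some action has probability at least $1/M$, so $\|\nabla J\|\ge\min_a|r_a-J|/M$. Take a closed interval of positive length containing no reward. For large $n$, the first term on the right of (14) is non-negative while $J$ is in this interval. Hence $J$ crosses it downwards only finitely often. It follows that $J(\theta_n)$ has a limit $J_\infty$.

Cut time into consecutive blocks with $1\le\sum\alpha_n\le2$. By (14), the block sums of $\alpha_n\|\nabla J(\theta_n)\|^2$ tend to zero. By Cauchy–Schwarz, so do those of $\alpha_n\|\mu_n\|$. Since $\xi_n$ converges, the oscillation of $\theta_n$ on a block tends to zero. As $\nabla J$ is Lipschitz, $\nabla J(\theta_n)\to0$. Thus $\pi_{n,a}\to0$ whenever $r_a\ne J_\infty$, and the claim follows because the rewards are distinct. $\square$

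### A.5 Proof of Theorem 2

$\triangleright$ (a) If $\tau_i<1/2$, then (13) holds for some $y$ and $\Lambda$. Apply Lemmas 7 and 8.

(b) On $\{\pi_n\to e_i\}$ we have $\delta_n\to0$. By Proposition 1, Lemma 9 applies with $s_n=\sigma_n(1-\chi_n)$ and $\rho_n=\chi_n/(1-\chi_n)\le1$. It gives $\tau_i\le1/2$.

(c) This is Lemma 10.

(d) Let $m=M-1$, and suppose $i\ne*$ has $\tau_i\le1/2$. The worst action has index one, so $m\ge2$ and $0<D<1$. For $y>D$, put
$$
P=\frac y{y-D},\qquad Q=\frac y{y+1-D},\qquad\text{so that}\qquad\frac{1-D}P+\frac DQ=1 .
$$
All $\Delta_a\ge D-1$. By Cauchy–Schwarz,
$$
m\Psi_i(y)\ge P+(m-1)Q\ge\big(\sqrt{1-D}+\sqrt{(m-1)D}\big)^2.\tag{15}
$$
Write $D=\sin^2\varphi$ and $1/m=\cos^2\varphi_0$, with $0^\circ<\varphi<90^\circ$ and $45^\circ\le\varphi_0<90^\circ$. Then (15) gives $\tau_i\ge\cos^2(\varphi_0-\varphi)$. Since $\varphi-\varphi_0<45^\circ$, we must have $\varphi\le\varphi_0-45^\circ$. That is,
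$$
D\le\frac{1-\sin2\varphi_0}2=\frac12-\frac{\sqrt{m-1}}m .
$$
This is impossible for $m=2$. Together with (b), it proves the claim for $M\le3$ and the upper bound for $M\ge4$.

Conversely, let $m\ge3$ and let $D>0$ be strictly below this bound. For the rewards $(1,1-D,0,\dots,0)$ and $i=2$, the first inequality in (15) is an equality. The second is an equality when $P/Q=\sqrt{(m-1)(1-D)/D}$. This value exceeds one, so $P/Q=1+1/(y-D)$ attains it at some $y>D$. There $\Psi_2(y)<1/2$. The strict inequality survives when the zeros are replaced by small distinct rewards, and (a) applies. $\square$

### A.6 Proof of Theorem 3

$\triangleright$ (a) By Lemma 10, $\pi_n\to e_i$ for some $i$. If $i\ne*$, Lemma 9 applies with $\rho_n=0$ and gives a contradiction. So $i=*$, and eventually $\mu_a\le0$ for $a\ne*$ and $\mu_*\ge c\varepsilon$. Since $\varepsilon_n\Omega(\bar\theta_n)\to1$, (7) shows that $\Omega(\bar\theta_n)$ eventually gains at least $c\alpha_n$ per step. Hence $\varepsilon_n=O(1/t_n)$.

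(b) *Equivalence of the two conditions.* Since $S_n\le K_nt_n$, the condition $K_n/t_n\to\infty$ implies $\kappa=\infty$. Conversely, if $\kappa=\infty$, then eventually $K_n\ge3\sqrt{S_n}\ge3$. This gives $\sqrt{S_{n+1}}\ge\sqrt{S_n}+\alpha_n$. Thus $\liminf_n\sqrt{S_n}/t_n\ge1$, and $K_n/t_n\to\infty$.

*Sufficiency.* Let $\kappa=\infty$. By Lemma 10, $\pi_n\to e_i$ for some $i$. Formula (2) and $\sum_a\mu_a=0$ give $\|\mu\|_\infty\le2\varepsilon$. By (7), the increments of $\Omega(\bar\theta_n)$ are $O(\alpha_n)$, so $1/\varepsilon_n=O(t_n)$. Therefore $K_n\varepsilon_n\to\infty$, and $\chi_n\to0$ by (4). Lemma 9, with $\bar\rho=0$, excludes $i\ne*$.

*Necessity.* Let $\kappa<\infty$. Choose, in this order, $\Lambda$, $y$ and $M$ with
$$
\kappa<\frac{\Lambda^2}{128(2+\Lambda)},\qquad 0<y<\frac1{4(2+\Lambda)},\qquad M-1\ge\frac1y .
$$
Let $r_i=3/4$ and $r_*=3/4+y/2$, and let the other rewards be distinct points of $[0,1/4]$. Then
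$$
\Psi_i(y)\le\frac2{M-1}+2y\le4y<\frac1{2+\Lambda},\qquad x^y\ge\frac14-y\ge\frac18 .
$$
By Lemma 7, for $\theta_1=Le_i$ with large $L$, the policy converges to $e_i$ with positive probability. $\square$

### A.7 Proof of Theorem 4

$\triangleright$ (a) We use exponential supermartingales, as in drift analysis [12]. Fix $y$ and $\Lambda\le1$ satisfying (13), and put $B=eM/\Lambda$. Let $\ell=c_1K/\alpha$, where $c_1\in(0,1]$ is a small constant. Take $K_0\ge\max\{2/\delta_0,1/c_1\}$.

Then $\ell\ge1$ and $\theta_1\in\mathcal C$. The condition $\delta\le\delta_0$ follows from $K\varepsilon\le\Lambda$. Let $T$ be the first exit time from $\mathcal C$. It suffices to bound $\mathbb P(T\le n)$.

For $0<s\le\ell$, put
$$
W_s(\theta)=\sum_{a\ne i}\big(Ke^{\theta_a-\theta_i}\big)^s .
$$
Then $W_s\ge(K\varepsilon/M)^s$ and $W_s(\theta_1)\le MB^{-s}$. The increment of $s(\theta_a-\theta_i)$ has the form appearing in (11), with coefficients at most $2s\alpha/K\le2c_1$. For small $c_1$, (11) and Lemma 6 give, before time $T$,
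$$
\mathbb E[W_s(\theta_{j+1})\mid\mathcal F_j]\le W_s(\theta_j)\big(1-s\alpha\sigma_j\varepsilon_j(x^y/2-Cc_1)\big)\le W_s(\theta_j)(1-cs\alpha\sigma_j\varepsilon_j).\tag{16}
$$

*Exit through $K\varepsilon>\Lambda$.* Take $s=\ell$. By the maximal inequality for non-negative supermartingales, this exit has probability at most $MB^{-\ell}(M/\Lambda)^\ell=Me^{-\ell}$.

*A logarithmic bound on the accumulated drift.* Take $s=1/\log n\le1$ and sum (16). This gives
$$
\mathbb E\sum_{j<T}\alpha\sigma_j\varepsilon_jW_s(\theta_j)\le C\log n .
$$
If $K\varepsilon_j\ge1/n$, then $W_s(\theta_j)\ge1/(eM)$. Otherwise $\alpha\sigma_j\varepsilon_j\le1/n$. Hence
$$
\mathbb E\sum_{j<T\wedge n}\alpha\sigma_j\varepsilon_j\le C\log n.\tag{17}
$$

*Exit through $H_{aa'}>0$.* Put $f=e^{\ell H_{aa'}}$. By (11), before time $T$,
$$
\mathbb E[f(\theta_{j+1})\mid\mathcal F_j]\le f(\theta_j)\big[1+c_1K(\mu_a-\mu_{a'})+Cc_1^2K\sigma(\pi_a+\pi_{a'})\big].
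$$
If $H_{aa'}\ge-2\eta$, the bracket is at most one for small $c_1$, by Lemma 6. Otherwise $f\le e^{-2\eta\ell}$, and the bracket is at most $1+CK\sigma\varepsilon$ by (3). Since $f(\theta_1)\le e^{-2\eta\ell}$, (17) yields
$$
\mathbb Ef(\theta_{T\wedge n})\le e^{-2\eta\ell}\Big(1+C\frac K\alpha\log n\Big).
$$
At such an exit $f>1$, so this also bounds the probability that it occurs by time $n$. Summing over the pairs and adding $Me^{-\ell}$ proves (a).

(b) Let $T_*$ be the first time at which $\pi_*\ge1/2$. Before $T_*$ we have $c\pi_*\le\mu_*\le1/4$, and always $|\mu_a|\le\pi_a$. Using (6) and $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get
$$
\mathbb E\big[e^{-\theta_{j+1,a}}-e^{-\theta_{j,a}}\mid\mathcal F_j\big]\le\alpha e^{-\theta_{j,a}}\big(-\mu_a+\mu_a^2+3\pi_a/K\big).
$$
This is at most $4\alpha/Z_j$ for every $a$. For $a=*$ and $j<T_*$, it is at most $-c\alpha/Z_j$, after enlarging $K_0$.

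All $e^{-\theta_{1,a}}\le1$, so $\mathbb E\sum_{j<T_*}\alpha/Z_j\le C$. Let $R\ge1$. By Markov's inequality and optional stopping, with probability at least $1-C/R$,
$$
\sum_{j<T_*}\frac\alpha{Z_j}\le R\qquad\text{and}\qquad e^{-\theta_{j,a}}\le R\ \text{ for all }a\text{ and all }j<T_* .
$$
The logits sum to $\log(BK)$, so on this event $Z_j\le MR^MBK$ for $j<T_*$. Therefore $T_*-1\le MR^{M+1}BK/\alpha$. Choose $R$ with $C/R\le1-p$. $\square$

### A.8 Proof of Proposition 5

$\triangleright$ Take $i=*$ throughout.

(a) Bound (10) holds trivially for $\varepsilon>1/2$, so it holds for all $\varepsilon$. By (7) and $\alpha_n\|g_n\|_\infty\le1$,
$$
\mathbb E[\Omega(\theta_{n+1})^2\mid\mathcal F_n]\le\Omega(\theta_n)^2(1+C\alpha_nK_n\varepsilon_n^2)\le\Omega(\theta_n)^2+C\alpha_nK_n .
$$
Sum over $n$ and use $r_*-J\ge c\varepsilon=c/(1+\Omega)$.

(b) This scheme is lagged, so $\varepsilon_n=O(1/t_n)$ almost surely by Theorem 3(a). Since $K_n/t_n\le K_n^2/S_n\to0$, we have $K_n\varepsilon_n\to0$. Given $\theta_n$, with probability at least $1-K_n\varepsilon_n$ the separate batch contains only $*$, and then $b_n=r_*$.

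For every $b\in[0,1]$,
$$
V_\theta(b)\le\sum_a\pi_a\|\psi_a\|^2=1-\|\pi\|^2\le2\varepsilon .
$$
For both $b=r_*$ and $b=J$,
$$
V_\theta(b)=2\sum_{a\ne*}\pi_a\Delta_a^2+O(\varepsilon^2),
$$
and the main term is at least $c\varepsilon$. The ratio in the statement is therefore $1+O(K_n\varepsilon_n)$.

Finally, for $M=2$ and $b=\pi_2r_1+\pi_1r_2$, both $h_b(1)$ and $h_b(2)$ equal $\pi_1\pi_2(r_1-r_2)(e_1-e_2)$. So $V_\theta(b)=0$. $\square$
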